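# Compression schemes in o-minimal structures without cell decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and Laskowski proved that a family defined in an o-minimal structure by a formula with $m$ parameter variables has an extended compression scheme of size $m$. We give a short proof that starts from the definition of o-minimality and quotes no other result.

Earlier proofs rest on uniform finiteness, and through it on the monotonicity and cell decomposition theorems. We replace that machinery by an elementary argument that moves one coordinate at a time.

## 1 Introduction

A compression scheme recovers the labels of a finite sample from a bounded number of its points. The idea is due to Littlestone and Warmuth [8]. Floyd and Warmuth [4] also allow a bounded amount of side information, and we use their notion in the form given by Johnson and Laskowski [6].

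Let $\mathfrak C$ be a family of subsets of $X$. A *sample* is the restriction to a finite set of the characteristic function of a member of $\mathfrak C$. Write $[X]^{\le d}$ for the set of subsets of $X$ with at most $d$ elements.

**Definition.** An *extended $d$-compression* of $\mathfrak C$ consists of a map $\kappa$ from samples to $[X]^{\le d}$ and a finite set $\mathcal R$ of maps $[X]^{\le d}\to\{0,1\}^X$ such that, for every sample $f$,

1. $\kappa(f)\subseteq\operatorname{dom}(f)$, and
2. $\rho(\kappa(f))$ extends $f$ for some $\rho\in\mathcal R$.

Let $\mathcal M$ be a structure with universe $M$, and let $\varphi(\bar x;\bar y)$ be a formula with $\lg(\bar x)=k$ and $\lg(\bar y)=m$. For $A\subseteq M^k$ and $\bar c\in M^m$, put $\varphi(A;\bar c)=\{\bar a\in A:\mathcal M\models\varphi(\bar a;\bar c)\}$. The sets $\varphi(M^k;\bar c)$ form the *uniformly definable family* $\mathfrak C_\varphi$. Our subject is the main theorem of [6], numbered 1.2 there.

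**Theorem 1.1 (Johnson–Laskowski).** *Let $\mathcal M$ be o-minimal. For every formula $\varphi(\bar x;\bar y)$, the family $\mathfrak C_\varphi$ has an extended $\lg(\bar y)$-compression.*

The proof in [6] removes the parameters one at a time, using four kinds of formulas and four cases at each step. Guingona [5, Lemma 2.6] gives a general reduction to one variable. Aschenbrenner, Dolich, Haskell, Macpherson and Starchenko [1, Sections 5 and 6] obtain the same size for all weakly o-minimal theories, using the fact that initial segments are nested. The general compression theorems [9, 2] do not give Theorem 1.1, because their bounds depend on the VC dimension, which can be arbitrarily large when $m=1$.

The arguments of [6] and [1] share one deep ingredient, the *uniform finiteness* theorem of Knight, Pillay and Steinhorn [7]. It is Fact 4.1 of [6], and it is what allows [1] to be applied to an o-minimal structure. Its standard proof begins with the monotonicity theorem. It then establishes uniform finiteness, cell decomposition and piecewise continuity by a simultaneous induction [3, Chapter 3].

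Our main simplification is to dispense with that development. Section 3.1 proves uniform finiteness in about a page, without monotonicity, continuity of definable functions, cells or elementary extensions. Section 3.2 then removes the parameters with one kind of formula and no cases. A reader who grants uniform finiteness may skip Section 3.1.

Several ideas are borrowed. Trading one parameter for one sample point is from [6], and choosing that point by nestedness is the idea used in [1]. Lemma 3.1 is a known fact, and its proof adapts a device from Peterzil and Starchenko's proof of the monotonicity theorem (see [10, Section 2.1]). The plan of showing that the size of a finite set is locally constant in its parameters goes back to [7]. What we have not seen elsewhere is the way this plan is carried out in Lemma 3.2 and Proposition 3.3.

## 2 Compression schemes from formulas

As in [6], the reconstruction maps will be given by formulas.

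**Definition.** A finite set $\mathcal F$ of formulas $\psi(\bar x;\bar w_1,\dots,\bar w_m)$ *compresses* $\varphi(\bar x;y_1,\dots,y_m)$ if, for every nonempty finite $A\subseteq M^k$ and every $\bar c\in M^m$, there are $\psi\in\mathcal F$ and $\bar a_1,\dots,\bar a_m\in A$ with
$$\varphi(A;\bar c)=\psi(A;\bar a_1,\dots,\bar a_m).$$

**Lemma 2.1.** *If $\mathcal F$ compresses $\varphi$, then $\mathfrak C_\varphi$ has an extended $m$-compression.*

*Proof.* Let $\kappa$ send each nonempty sample to a set $\{\bar a_1,\dots,\bar a_m\}$ as in the definition, and the empty sample to $\emptyset$. Order $M^k$ linearly. For $\psi\in\mathcal F$ and $\sigma:\{1,\dots,m\}\to\{1,\dots,m\}$, let $\rho_{\psi,\sigma}$ send $\{\bar s_1<\dots<\bar s_l\}$ to the characteristic function of $\psi(M^k;\bar s_{\sigma(1)},\dots,\bar s_{\sigma(m)})$, or to zero if some $\sigma(i)>l$. Each sample is recovered by one of these finitely many maps. $\square$

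## 3 O-minimal structures

**Definition.** A structure $\mathcal M=(M,<,\dots)$, densely and linearly ordered without endpoints, is *o-minimal* if every definable subset of $M$ is a finite union of points and open intervals with endpoints in $M\cup\{\pm\infty\}$.

Fix such an $\mathcal M$. "Definable" allows parameters, open intervals are nonempty, and "almost all" means all but finitely many.

Three properties of a definable $S\subseteq M$ are immediate. Its boundary $\partial S$ is finite. If nonempty, it has a supremum in $M\cup\{\infty\}$. It is infinite exactly when it contains an open interval, so "for almost all $y$" can be expressed by a first-order formula.

The *blocks* of $S$ are the maximal convex sets contained in $S$ or in $M\setminus S$, numbered from left to right. They partition $M$, and there are at most $2|\partial S|+1$ of them. A point $y$ is in the $i$th block exactly when the longest increasing sequence that ends at $y$ and alternates between $S$ and $M\setminus S$ has $i$ terms. So for each $i$, the $i$th block is definable uniformly in the parameters of $S$. We regard it as empty if there are fewer than $i$ blocks.

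### 3.1 Uniform finiteness

We begin with an exchange of quantifiers.

**Lemma 3.1.** *Let $P(s,y)$ be a definable relation on $M^2$. Suppose that for every $y$, $P(s,y)$ holds for almost all $s$. Then for almost all $s$, $P(s,y)$ holds for almost all $y$.*

*Proof.* Otherwise $\{y:\neg P(s,y)\}$ is infinite for infinitely many $s$. For each such $s$, let $I_s$ be the leftmost maximal open interval in this set. By hypothesis, each $y$ lies in $I_s$ for only finitely many $s$. So there are infinitely many distinct $I_s$, and they have infinitely many left endpoints or infinitely many right endpoints. By symmetry assume the former, and take an open interval $J$ of left endpoints. For $x\in J$, let $(x,r(x))$ be the union of the $I_s$ with left endpoint $x$. Then
$$\text{each } y \text{ lies in } (x,r(x)) \text{ for only finitely many } x\in J. \tag{1}$$

Call $x\in J$ a *record* if $r(x')<r(x)$ for all $x'<x$ in $J$. Given $x\in J$, pick $y\in(x,r(x))$. By (1) there is a least $x_0\in J$ with $y\in(x_0,r(x_0))$. Then $x_0\le x$, and $x_0$ is a record, since $r(x')\le y<r(x_0)$ for all $x'<x_0$ in $J$.

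As $J$ has no least element, there are infinitely many records, so they contain an open interval $K$. Take $x\in K$ and $y\in K\cap(x,r(x))$. Every $x'\in(x,y)$ is a record, so $x'<y<r(x)<r(x')$. This contradicts (1). $\square$

A *line* in $M^n$ is obtained by fixing all coordinates but one. A definable subset of $M^n$ is *thin* if, for some coordinate direction, it meets every line in that direction in a finite set. A *small* set is a finite union of thin sets. If $Z$ is small, so is $Z\times M$.

A function $\nu:D\to\mathbb N$ on a definable set $D\subseteq M^n$ is *tame* if each of its level sets is definable and, for every line $\ell$, its restriction to $D\cap\ell$ is locally constant.

**Lemma 3.2.** *Let $(F_u)_{u\in M^n}$ be a uniformly definable family of nonempty finite subsets of $M$. Then $u\mapsto|F_u|$ is tame on the complement of a small set.*

*Proof.* The level sets are definable. It suffices to find, for each direction, a thin set off which $|F_u|$ is locally constant in that direction. We treat the last coordinate. Write $u=(v,s)$, fix $v$, and drop it from the notation.

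Call a pair $(y,y')$ *quiet at $s$* if each of the statements
$$F_t\subseteq[y,y')\qquad\text{and}\qquad |F_t\cap[y,y')|=1$$
has constant truth value for $t$ in a neighborhood of $s$. Definable subsets of $M$ have finite boundary, so each pair is quiet at almost all $s$. Apply Lemma 3.1 first to $y'$, with $y$ fixed, and then to $y$. We find that almost all $s$ satisfy
$$\text{for almost all } y,\ \text{for almost all } y',\ (y,y') \text{ is quiet at } s. \tag{2}$$
Condition (2) is first-order in $(v,s)$, so the set where it fails is thin.

Suppose that (2) holds and $F_s=\{x_1<\dots<x_p\}$. Choose $y_0,\dots,y_p$ in turn, with
$$y_0<x_1<y_1<\dots<x_p<y_p,$$
so that for each $j$:

- (i) $(y_j,y')$ is quiet at $s$ for almost all $y'$;
- (ii) $(y_i,y_j)$ is quiet at $s$ for all $i<j$.

This is possible because open intervals are infinite and only finitely many values of $y_j$ are excluded. For (i) this is (2), and for (ii) it follows from (i) at the earlier indices.

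For $t$ near $s$, the set $F_t$ then lies in $[y_0,y_p)$ and has exactly one point in each $[y_{j-1},y_j)$. Hence $|F_t|=p$. $\square$

**Proposition 3.3.** *The following hold for every $n\ge0$.*

- $(T_n)$ *Every tame function on a definable subset of $M^n$ is bounded off a small set.*
- $(U_n)$ *In every uniformly definable family $(F_u)_{u\in M^n}$ of finite subsets of $M$, the sizes $|F_u|$ are bounded.*

Statement $(U_n)$ is uniform finiteness. Applied to boundaries, it bounds the number of blocks in any uniformly definable family of subsets of $M$ indexed by $M^n$.

*Proof.* Both statements are trivial for $n=0$. Let $n\ge1$ and assume them for $n-1$.

$(T_n)$. Let $\nu:D\to\mathbb N$ be tame, and put $D_v=\{t:(v,t)\in D\}$ for $v\in M^{n-1}$. Partition $D$ according to the number of the block of $D_v$ containing $t$. By $(U_{n-1})$ there are finitely many pieces, and $\nu$ is tame on each. So we may assume that every $D_v$ is convex.

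Then $\nu(v,\cdot)$ is constant on $D_v$. Indeed, if it differed at $a<b$, it would not be locally constant at $\sup\{t\in[a,b]:\nu(v,t)=\nu(v,a)\}$.

Let $E$ be the set of $u\in D$ such that, on each line through $u$, the set $D$ contains an open interval around $u$. Since $D$ has finite boundary on every line, $D\setminus E$ is small. Let $D'$ be the projection of $E$ to $M^{n-1}$. For $v\in D'$, let $\nu'(v)$ be the value of $\nu(v,\cdot)$ on $D_v$.

The function $\nu'$ is tame. Its level sets are projections of definable sets. Given $v\in D'$, choose $t$ with $(v,t)\in E$. If $v'\in D'$ is close enough to $v$ on a line through $v$, then $(v',t)\in D$ and
$$\nu'(v')=\nu(v',t)=\nu(v,t)=\nu'(v).$$
By $(T_{n-1})$, $\nu'$ is bounded off a small set $Z$. So $\nu$ is bounded off the small set $(D\setminus E)\cup(Z\times M)$.

$(U_n)$. After adding one fixed point to every $F_u$, we may assume that these sets are nonempty. By Lemma 3.2 and $(T_n)$, $|F_u|$ is bounded off a small set. It remains to bound it on a thin set $Z$, say thin in the last direction. The sets
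$$G_v=\bigcup\{F_{(v,t)}:(v,t)\in Z\},\qquad v\in M^{n-1},$$
are finite and uniformly definable. So $(U_{n-1})$ bounds $|G_v|$, and hence $|F_u|$ for $u\in Z$. $\square$

### 3.2 Trading parameters for sample points

We slide one parameter to the right for as long as no label in the sample changes, and keep the sample point that stops it. That point then becomes part of the object variable.

**Theorem 3.4.** *Every formula $\varphi(\bar x;y_1,\dots,y_m)$ is compressed in $\mathcal M$ by a finite set of formulas.*

*Proof.* We use induction on $m$, for all lengths of $\bar x$ at once. For $m=0$ take $\{\varphi\}$. For $m\ge1$ write $\varphi=\varphi(\bar x;y,\bar z)$. By Proposition 3.3 there is $N$ such that every set $\varphi(\bar w;M,\bar z)$ has at most $N$ blocks. Let $B_i=B_i(\bar w,\bar z)$ be its $i$th block, and for $1\le i\le N$ put
$$\varphi_i(\bar x,\bar w;\bar z):=\ \exists y\in B_i\ \ \forall y'\in B_i\ \big(y'\ge y\to\varphi(\bar x;y',\bar z)\big).$$
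This formula has object variable $(\bar x,\bar w)$ and $m-1$ parameter variables, so some finite set $\mathcal F_i$ compresses it.

Fix a nonempty finite $A\subseteq M^k$ and parameters $(c,\bar e)$. For $\bar b\in A$, let $J_{\bar b}$ be the intersection of $[c,\infty)$ with the block of $\varphi(\bar b;M,\bar e)$ containing $c$. These sets are initial segments of $[c,\infty)$, so one of them, say $J_{\bar a}$, is contained in all the others. Choose $i$ with $c\in B_i(\bar a,\bar e)$. Then $J_{\bar a}$ is a final segment of $B_i(\bar a,\bar e)$ that contains $c$. On it, $\varphi(\bar b;y,\bar e)$ has constant truth value for each $\bar b\in A$. Therefore
$$\varphi(\bar b;c,\bar e)\iff\varphi_i(\bar b,\bar a;\bar e)\qquad\text{for all }\bar b\in A.$$

Now compress $\varphi_i$ on the set $A\times\{\bar a\}$. This gives $\chi\in\mathcal F_i$ and $\bar a_2,\dots,\bar a_m\in A$ such that, for all $\bar b\in A$, the right side is equivalent to $\chi\big((\bar b,\bar a);(\bar a_2,\bar a),\dots,(\bar a_m,\bar a)\big)$. Hence the formulas
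$$\chi\big((\bar x,\bar w_1);(\bar w_2,\bar w_1),\dots,(\bar w_m,\bar w_1)\big),\qquad\chi\in\mathcal F_1\cup\dots\cup\mathcal F_N,$$
compress $\varphi$. $\square$

Theorem 1.1 follows from Theorem 3.4 and Lemma 2.1. Counting the choices of $\psi,\bar a_1,\dots,\bar a_m$ also recovers the density bound of [6].

**Corollary 3.5.** *The family $\mathfrak C_\varphi$ cuts out $O(|A|^m)$ subsets of a nonempty finite set $A\subseteq M^k$, where the constant depends only on $\mathcal M$ and $\varphi$.*

## 4 Discussion

Cell decomposition can be avoided because compression asks only how many blocks a set has, and never how their endpoints move. In the usual proof of uniform finiteness, the points of $F_u$ are followed along continuous functions, and their number is constant on connected cells. Lemma 3.2 instead traps the points between fixed separators. Proposition 3.3 then needs local constancy only along lines, so the topology of $M^n$ plays no part.

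The proof of Theorem 3.4 uses only a linear order and a bound on the number of blocks for each formula. In a weakly o-minimal theory, compactness supplies these bounds. The same proof therefore covers the generalization in [1].

Johnson and Laskowski also treat stable formulas, and consistent compressions of size $2m$. Those statements are separate from Theorem 1.1, and we have not revisited them. As in [6], the number of reconstruction maps depends on block bounds that are not explicit for a general o-minimal structure.
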